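# A Short Proof of the Phase Transition of the 1-ANT on OneMax

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1-ANT is a simple Ant Colony Optimization algorithm for which Neumann and Witt proved a phase transition. On the function OneMax with $n$ bits, and for constant $\epsilon>0$, its runtime is with overwhelming probability exponential in a power of $n$ if the evaporation factor $\rho$ is $O(n^{-1-\epsilon})$, and $O(n^2)$ if $\rho$ is $\Omega(n^{-1+\epsilon})$. We give a short proof of both halves. The lower bound comes from counting sequences of accepted function values, and the upper bound from a symmetry argument on a random partition of the bits. No limit theorem and no extremal result on Poisson trials is needed. The only imported tools are Chernoff–Hoeffding bounds.

## 1 Introduction

Runtime analyses of randomized search heuristics usually start from simple algorithms on simple functions, in the hope that the arguments can be reused elsewhere. For Ant Colony Optimization (ACO), even these first cases are technically demanding. The state of the algorithm is a whole vector of pheromone values, and one has to bound from below the probability that a solution drawn according to this vector beats the best one seen so far.

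A basic result in this area is due to Neumann and Witt (2006). They studied an algorithm called 1-ANT on the function OneMax, which counts the ones in a string of $n$ bits, and showed that the runtime $T$ undergoes a phase transition in the evaporation factor $\rho$. Let $\epsilon>0$ be a constant. If $\rho=O(n^{-1-\epsilon})$, then $T=2^{\Omega(n^{\epsilon/3})}$ with probability $1-2^{-\Omega(n^{\epsilon/3})}$ (their Theorem 4, where $\epsilon\le3$ is implicit). If $\rho=\Omega(n^{-1+\epsilon})$, then $T=O(n^2)$ with probability $1-2^{-\Omega(n^{\epsilon/2})}$ (their Theorem 6). Their lower bound uses a normal approximation of conditional tail probabilities. Their upper bound adapts an extremal theorem of Hoeffding (1956), treats the extremal distributions by a case distinction with Poisson and normal approximations, and follows the variance through a pheromone update.

Doerr and Johannsen (2007) simplified the update rule by rescaling the pheromone values and refined the bounds inside the transition. We adopt their rescaling. Doerr, Neumann, Sudholt and Witt (2011) extended the study of the 1-ANT to the functions LeadingOnes and BinVal. For the related MAX-MIN ant systems on OneMax, Kötzing, Neumann, Sudholt and Wagner (2011) bound the probability of an improvement by a comparison theorem of Gleser (1975), again a result on extremal Poisson trials.

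In this paper, we prove the phase transition without approximating the distribution of the function value and without identifying worst-case pheromone values. For an absolute constant $c>0$ and all $n\ge 3$, $\rho\in[0,1]$ and $t\ge1$, we show that on OneMax
$$\mathrm{Prob}(T\le t)\le 3t\,e^{-c\min\{n,\,1/(n\rho)\}}\qquad\text{and}\qquad \mathrm{Prob}(T>90n^2)\le 180n^2e^{-n\rho/4}.$$
These inequalities imply both theorems of Neumann and Witt, with $\min\{\epsilon,1\}$ in place of $\epsilon/3$ and $\epsilon$ in place of $\epsilon/2$. Our contribution is the proof, and we claim no priority for the sharper exponents. In particular, as far as we recall, a lower bound exponential in $1/(n\rho)$ is already due to Doerr and Johannsen (2007), whose full text we did not have at hand.

We keep the overall plan of Neumann and Witt: for small $\rho$ only few solutions get accepted, and for large $\rho$ each step improves with probability $\Omega(1/n)$. What changes is how these two facts are established. For the first, we show that no single value near the mean is likely to be the next accepted one, and take a union bound over all non-decreasing sequences of such values. This uses a one-line identity that is familiar from Stein's method and goes back to de Moivre in the binomial case (see Diaconis and Zabell, 1991). For the second, we note that, apart from the pheromone bounds, the next solution arises from the last accepted one by redrawing a small random set of bits. We redraw many disjoint sets at once and observe that their effects are independent and symmetric. This random partition is borrowed from the proof by Peres (2004) that weighted majority is noise stable.

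Section 2 describes the algorithm and the tail bounds we use. Section 3 recovers in a few lines the relation to the (1+1) EA found by Neumann and Witt. Section 4, which does not depend on Section 3, proves the phase transition. We close with some conclusions.

## 2 The Algorithm

The 1-ANT maximizes a function $f\colon\{0,1\}^n\to\mathbb R$, where $n\ge3$, and has a parameter $\rho\in[0,1]$. For each bit, its construction graph offers two parallel paths of two edges, one path for each bit value. An ant chooses between them with probability proportional to their pheromone values. All $4n$ edges start with the value $1/(4n)$. When a solution is accepted, the value $\tau$ of an edge becomes
$$\min\left\{\frac{(1-\rho)\tau+\rho}{1-\rho+2n\rho},\frac{n-1}{2n^2}\right\}\quad\text{or}\quad\max\left\{\frac{(1-\rho)\tau}{1-\rho+2n\rho},\frac1{2n^2}\right\},$$
according to whether the ant has used the edge or not.

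Under this rule, the two edges of a path always carry the same value, and the values of two parallel paths always sum to $1/(2n)$. Hence bit $i$ is set to 1 with probability $p_i:=2n\tau$, where $\tau$ is the value of its 1-path. Following Doerr and Johannsen (2007), we work with the vector $p=(p_1,\dots,p_n)$. Put
$$r:=\frac{2n\rho}{1-\rho+2n\rho}\le 2n\rho\qquad\text{and}\qquad q:=1-r\le\frac1{1+2n\rho}.\tag{1}$$
To *draw $x$ from $p$* means to choose the bits independently with $\mathrm{Prob}(x_i=1)=p_i$. To *clip* a vector means to replace each entry by the nearest point of $[1/n,1-1/n]$. Multiplying the update rule by $2n$ gives the following equivalent description.

**Algorithm 1 (1-ANT)**

1. Set $p:=(1/2,\dots,1/2)$.
2. Draw $x$ from $p$.
3. If $x$ is the first solution or $f(x)\ge f(x^*)$, *accept* $x$: set $x^*:=x$ and replace $p$ by the clipped version of $qp+rx$.
4. Go to 2.

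A *step* is the construction of one solution, and the *runtime* $T$ is the number of the first step that produces an optimum. Every step produces an optimum with probability at least $n^{-n}$. Thus $E(T)\le n^n$, and almost surely infinitely many solutions are accepted.

We use the standard Chernoff–Hoeffding bounds (see, e.g., Doerr, 2020). If $S$ is a sum of $N$ independent $\{0,1\}$-valued variables and $d\ge0$, then
$$\mathrm{Prob}(S\ge E(S)+d)\le e^{-2d^2/N}\quad\text{and}\quad\mathrm{Prob}(S\le E(S)-d)\le e^{-2d^2/N}.\tag{2}$$
If $S$ counts the successes in $N$ consecutive trials, each of which succeeds with probability at least $\alpha$ whatever happened before, then $S$ stochastically dominates a binomial variable with parameters $N$ and $\alpha$, and
$$\mathrm{Prob}(S\le \alpha N/2)\le e^{-\alpha N/8}.\tag{3}$$

## 3 1-ANT and (1+1) EA

The (1+1) EA maintains a string $x^*$, initially uniform. In each step, it flips every bit of a copy of $x^*$ independently with probability $1/n$ and keeps the copy unless it is worse. For completeness, we include the following observation.

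**Theorem 1 (Neumann and Witt, 2006)** *If $\rho\ge(n-2)/(3n-2)$, the runtimes of the 1-ANT and the (1+1) EA are identically distributed for every $f$.*

**Proof:** Both algorithms start with a uniform string. The assumption on $\rho$ is equivalent to $q\le1/(n-1)$. So when $x$ is accepted, the distance of $qp_i+rx_i$ from $x_i$ is $q|p_i-x_i|\le q(1-1/n)\le 1/n$. After clipping, it is exactly $1/n$. Hence each new solution differs from $x^*$ in each bit independently with probability $1/n$. $\square$

## 4 1-ANT on OneMax

From now on, $f$ is OneMax, and we call $\|x\|:=x_1+\dots+x_n$ the *value* of $x$. An update mixes the old vector $p$ and the accepted solution with weights $q$ and $r$. By (1), $r$ is small if $\rho$ is much smaller than $1/n$, and $q$ is small if $\rho$ is much larger than $1/n$. Each of the two regimes needs one lemma.

### 4.1 Exponential Lower Bound

The first lemma says that a solution which reaches a value $k$ near the mean is unlikely to have exactly this value.

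**Lemma 2** *Let $x$ be drawn from $p\in[0,3/4]^n$, and let $X:=\|x\|$ and $\mu:=E(X)$. For all integers $W\ge\sqrt n$ and $1\le k\le\mu+W$,*
$$\mathrm{Prob}(X=k)\le\frac{12W}{k}\cdot\mathrm{Prob}(X\ge k).$$

**Proof:** For integers $j\ge1$, let $h(j):=E\big((X-\mu)\mathbf 1_{X\ge j}\big)$. Since $Y_i:=X-x_i$ is independent of $x_i$,
$$\begin{aligned}E\big((x_i-p_i)\mathbf 1_{X\ge j}\big)&=p_i(1-p_i)\big(\mathrm{Prob}(Y_i\ge j-1)-\mathrm{Prob}(Y_i\ge j)\big)\\&=(1-p_i)\,\mathrm{Prob}(x_i=1,\,X=j).\end{aligned}$$
We sum over $i$. As $\sum_i\mathrm{Prob}(x_i=1,\,X=j)=j\,\mathrm{Prob}(X=j)$ and $1/4\le1-p_i\le1$, we get
$$\frac j4\,\mathrm{Prob}(X=j)\le h(j)\le n\,\mathrm{Prob}(X=j).$$
Let $a:=\mathrm{Prob}(X\ge k)$. By the pigeonhole principle, some $j\in\{k,\dots,k+W-1\}$ satisfies $\mathrm{Prob}(X=j)\le a/W$. Since $X<j$ implies $X-\mu\le2W$,
$$\frac k4\,\mathrm{Prob}(X=k)\le h(k)=h(j)+E\big((X-\mu)\mathbf 1_{k\le X<j}\big)\le\frac{na}W+2Wa\le3Wa.\qquad\square$$

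For small $\rho$, the first updates hardly move the mean. Unless a large deviation occurs, the first accepted values therefore crowd into a short interval around $n/2$, and Lemma 2 makes this unlikely. We do not optimize constants.

**Theorem 3** *Let $n\ge3$, $\rho\in[0,1]$, $c:=10^{-7}$ and $s:=\min\{n,1/(n\rho)\}$, where $s=n$ if $\rho=0$. For all $t\ge1$, the runtime of the 1-ANT on OneMax satisfies*
$$\mathrm{Prob}(T\le t)\le 3t\,e^{-cs}.$$
*In particular, if $\rho=O(n^{-1-\epsilon})$ for a constant $\epsilon>0$ and $\delta:=\min\{\epsilon,1\}$, then $T=2^{\Omega(n^{\delta})}$ with probability $1-2^{-\Omega(n^\delta)}$.*

**Proof:** We may assume that $t$ is an integer. We may also assume $s>10^7$, as the bound exceeds 1 otherwise. Let $m:=\lfloor s/8\rfloor$ and $W:=\lfloor\sqrt{mn}/200\rfloor$. Then $n\ge m\ge s/16\ge400^2$ and $W\ge\sqrt{mn}/400$. Together with (1), this gives
$$mr\le1/4,\qquad \sqrt n\le W\le n/200,\qquad 2W^2/n\ge cs.$$
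Call a solution an *outlier* if its value differs by more than $W$ from $p_1+\dots+p_n$, where $p$ is the vector it was drawn from. By (2), the first $t$ steps produce an outlier with probability at most $2te^{-cs}$. Let $A$ be the event that none of the first $m$ *accepted* solutions is an outlier. It suffices to prove the following two claims, since $2^{-m}\le e^{-cs}$.

*Claim 1: If $T\le t$ and the first $t$ steps produce no outlier, then $A$ occurs.*

Let $K_j$ be the value of the $j$-th accepted solution, and let $\mu_j$ be the sum of the $p_i$ at the time it is drawn. An update moves each $p_i$ by at most $r$. So throughout the first $m$ updates, all $p_i$ stay in $[1/4,3/4]$ and clipping has no effect. Hence $\mu_1=n/2$ and $\mu_{j+1}=\mu_j+r(K_j-\mu_j)$ for $j\le m$. If $j\le m$ and none of the first $j$ accepted solutions is an outlier, it follows that $|\mu_j-n/2|\le mrW\le W/4$, and thus
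$$K_j\in I:=\{k\in\mathbb Z: |k-n/2|\le 5W/4\}.\tag{4}$$
The optimum is accepted when it is found, and $n\notin I$. Under the assumptions of the claim, it is therefore preceded by at least $m$ accepted solutions, none of which is an outlier.

*Claim 2: $\mathrm{Prob}(A)\le2^{-m}$.*

By (4), the event $A$ implies that $K_1\le\dots\le K_m$ all lie in $I$. Fix a sequence $k_1\le\dots\le k_m$ in $I$ and put $k_0:=0$. For $j\le m$, condition on the first $j-1$ accepted solutions, and suppose that their values are $k_1,\dots,k_{j-1}$. These solutions determine $p$ and $\mu_j$. As rejected solutions leave $p$ unchanged, $K_j$ is distributed like the value $X$ of a solution drawn from $p$, conditioned on $X\ge k_{j-1}$.

Consider the event that the $j$-th accepted solution has value $k_j$ and is not an outlier. It is impossible if $|k_j-\mu_j|>W$. Otherwise, by Lemma 2 and $k_j\ge n/3$, its probability is
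$$\frac{\mathrm{Prob}(X=k_j)}{\mathrm{Prob}(X\ge k_{j-1})}\le\frac{\mathrm{Prob}(X=k_j)}{\mathrm{Prob}(X\ge k_j)}\le\frac{36W}n.$$
So each sequence contributes at most $(36W/n)^m$ to $\mathrm{Prob}(A)$. Since $|I|\le3W$, the number of sequences is $\binom{|I|+m-1}{m}\le\big(e(1+3W/m)\big)^m$. Therefore
$$\mathrm{Prob}(A)\le\left(36e\Big(\frac Wn+\frac{3W^2}{mn}\Big)\right)^m\le\left(36e\Big(\frac1{200}+\frac3{200^2}\Big)\right)^m\le2^{-m}.$$

For the last statement of the theorem, note that $s=\Omega(n^\delta)$ and choose $t=e^{cs/2}$. $\square$

Since $\min\{\epsilon,1\}\ge\epsilon/3$ for $\epsilon\le3$, Theorem 3 contains the lower bound of Neumann and Witt. For $\epsilon>3$, no bound of the form $2^{\Omega(n^{\epsilon/3})}$ can hold, because $E(T)\le n^n$.

### 4.2 Polynomial Upper Bound

Suppose that $x$ has been drawn from $p$ and accepted. Without clipping, the next solution $y$ would be drawn from $qp+rx$. Equivalently, each bit of $y$ would independently be redrawn from $p$ with probability $q$ and copied from $x$ otherwise. For fixed $p$ and $x$ and this random $y$, let
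$$g_p(x):=\mathrm{Prob}(\|y\|\ge\|x\|).$$
We call $x$ *bad for $p$* if $g_p(x)\le1/8$. The next lemma shows that for small $q$, bad solutions are rare, whatever $p$ is.

**Lemma 4** *Let $x$ be drawn from $p\in[0,1]^n$, and let $m$ be a positive integer with $mq\le1$. Then $x$ is bad for $p$ with probability at most $2e^{-m/8}$.*

**Proof:** Draw a second string $z$ from $p$, independently of $x$. Independently of both strings, form disjoint blocks $B_1,\dots,B_m$: each position independently joins $B_j$ with probability $q$, for $j=1,\dots,m$, and joins no block with probability $1-mq$. Let
$$D_j:=\sum_{i\in B_j}(z_i-x_i)\qquad\text{and}\qquad N:=|\{j: D_j\ge0\}|.$$

First condition on the blocks. Then the $D_j$ are independent, as the blocks are disjoint. Each is symmetric about 0, as swapping $x$ and $z$ changes its sign, so each is non-negative with probability at least $1/2$. By (2), and averaging over the blocks, $\mathrm{Prob}(N\le m/4)\le e^{-m/8}$.

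Now condition on $x$ instead. Replacing $x_i$ by $z_i$ for all $i\in B_j$ redraws each bit independently with probability $q$. So each $D_j$ is distributed like $\|y\|-\|x\|$, and $E(N\mid x)=m\,g_p(x)$. If $x$ is bad, Markov's inequality gives $\mathrm{Prob}(N\le m/4\mid x)\ge1/2$. Hence
$$\tfrac12\,\mathrm{Prob}(x\text{ is bad for }p)\le\mathrm{Prob}(N\le m/4)\le e^{-m/8}.\qquad\square$$

It remains to account for clipping. It costs only a constant factor, and it supplies the additional one that turns a tie into an improvement.

**Theorem 5** *For all $n\ge3$ and $\rho\in[0,1]$, the runtime of the 1-ANT on OneMax satisfies*
$$\mathrm{Prob}(T>90n^2)\le180n^2e^{-n\rho/4}.$$
*In particular, if $\rho=\Omega(n^{-1+\epsilon})$ for a constant $\epsilon>0$, then $T=O(n^2)$ with probability $1-2^{-\Omega(n^\epsilon)}$.*

**Proof:** We may assume $n\rho\ge8$, as the bound exceeds 1 otherwise. By (1), we have $q\le1/16$, and Lemma 4 applies with $m:=\lceil2n\rho\rceil$. Call a solution, accepted or not, *bad* if it is bad for the vector it was drawn from. Whatever happened before, a step produces a bad solution with probability at most $2e^{-n\rho/4}$.

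Suppose that the last accepted solution $x^*$ is neither bad nor optimal. Let $p$ be the vector it was drawn from, so that the current vector $p'$ is the clipped version of $u:=qp+rx^*$. Fix a position $\ell$ with $x^*_\ell=0$, and let $G$ be the event that a string has at least $\|x^*\|$ ones outside position $\ell$. For a string drawn from $u$, the probability of $G$ is at least
$$g_p(x^*)-u_\ell\ge 1/8-q\ge1/16.$$
Clipping lowers the probability of a bit value only if it exceeds $1-1/n$, and then lowers it to $1-1/n$. So every assignment to the $n-1$ positions other than $\ell$ keeps at least a fraction $(1-1/n)^{n-1}\ge1/e$ of its probability. For a string drawn from $p'$, the event $G$ thus has probability at least $1/(16e)$. Independently, bit $\ell$ is 1 with probability at least $1/n$. Hence the next solution is strictly better than $x^*$ with probability at least $1/(16en)\ge1/(44n)$.

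Now consider the $88n^2$ steps following the first one. Call such a step a *success* if it yields a strict improvement, or if it starts with an $x^*$ that is bad or optimal. Whatever happened before, each step is a success with probability at least $1/(44n)$. By (3), there are more than $n$ successes with probability at least $1-e^{-n/4}$. At most $n$ of them can be strict improvements, so in this case one of the first $88n^2$ solutions is bad or optimal. Altogether,
$$\mathrm{Prob}(T>90n^2)\le e^{-n/4}+88n^2\cdot2e^{-n\rho/4}\le180n^2e^{-n\rho/4}.\qquad\square$$

## Conclusions

We have derived the phase transition of the 1-ANT on OneMax from two elementary lemmas on independent bits. As the bounds hold for every $\rho$, they also apply close to the threshold. By Theorem 3, the runtime is superpolynomial with probability $1-o(1)$ if $\rho=o(1/(n\log n))$. By Theorem 5, it is at most $90n^2$ with probability $1-O(1/n)$ if $\rho\ge12(\ln n)/n$. The two theorems do not decide whether the runtime is polynomial for $\rho=\Theta(1/n)$.
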